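\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb,bm,geometry}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bG}{\bm G}
\newcommand{\bS}{\bm S}
\newcommand{\bX}{\bm X}
\newcommand{\be}{\bm e}
\newcommand{\bs}{\bm s}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bdelta}{\bm\delta}
\newcommand{\bepsilon}{\bm\epsilon}
\newcommand{\bSigma}{\bm\varSigma}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An elementary proof of the restricted eigenvalue condition for unit-root data}
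\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the restricted eigenvalue
condition of \citet{Wijler2022} for $N$ correlated Gaussian random walks observed
over $T$ periods. Differences of adjacent block sums turn the walks into
independent vectors, and an averaging step leaves finitely many $\chi^2$ variables
to be controlled. No spectral decomposition or random matrix inequality is needed.
At sparsity level $s$, the proof delivers a smaller failure probability than the
original theorem, as well as the sharper scaling of \citet{MeiShi2024} with
explicit constants. It requires $T$ to be at least of order $s\log N$, where the
original proof implicitly requires order $s^2\log^{3/2}N$.

\medskip
\noindent\textit{JEL-Codes}: C32, C55
\end{abstract}

\section{Introduction}

Regressions on large macroeconomic and financial datasets often contain more
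integrated series than observations. Error bounds for the lasso in such regressions
rest on the restricted eigenvalue condition (REC) of \citet{Bickel2009}. With
stationary regressors, the REC can be inherited from a population covariance matrix.
With random walks this route is closed, because the normalized gram matrix stays
random in the limit. The existing proofs therefore combine the spectrum of the
partial-sum operator with bounds on the eigenvalues of random matrices. Our purpose
is to show that neither is needed.

For independent observations, the REC is well understood. \citet{Raskutti2010} obtain
it for correlated Gaussian designs from a Gaussian comparison inequality.
\citet{RudelsonZhou2013} reduce it to control of the design on low-dimensional
subspaces. \citet[Lemma 5.1]{Oliveira2013} and \citet[Lemma 2.7]{Lecue2017} give a
very short reduction to sparse vectors by means of Maurey's empirical method
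\citep{Pisier1981}. They then need a separate bound that is uniform over all sparse
vectors, which they derive by PAC-Bayesian and small-ball arguments, respectively.
For the related restricted isometry property, \citet{Baraniuk2008} show that scalar
tail bounds and a covering argument suffice.

For integrated data with $N>T$, the REC was established independently by
\citet{Wijler2022} and \citet{MeiShi2024}. \citet{Wijler2022} diagonalizes the
partial-sum operator, damps its leading eigenvalues, truncates the summands and
applies a matrix Chernoff bound to every sparse submatrix. A lemma of
\citet{Bickel2009} then converts sparse eigenvalues into restricted ones.
\citet[Lemma 2 and Remark 4]{MeiShi2024} give the simplest proof known to us, and
obtain a sharper rate. They keep only the leading eigenvalues, which leaves of the
order of $s\log N$ independent Gaussian vectors. The sparse submatrices are then
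controlled by deviation inequalities for the extreme eigenvalues of Wishart matrices
\citep[Theorem 6.1]{Wainwright2019}, which in turn rest on Gaussian comparison and
concentration theorems. \citet{Gao2024} and \citet{Chen2026} carry this line of work
over to local unit roots and cointegrated regressors.

We retain Mei and Shi's idea of passing to about $s\log N$ independent vectors, but
change both how these vectors are found and how they are analysed. To find them, we
cut the sample into blocks and subtract the sum over the first half of each block
from the sum over the second half. The Cauchy--Schwarz inequality then does the work
of the spectral decomposition. Such contrasts are classical: up to scale they are
Haar coefficients, and they underlie the variance of \citet{Allan1966}. Blocking in
time has also been used, in a different way, to bound unrestricted minimum eigenvalues
\citep{Simchowitz2018,Ziemann2022}.

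To analyse the vectors, we use the averaging computation of \citet{Oliveira2013} and
\citet{Lecue2017}, together with the fact, familiar from covering number estimates,
that Maurey's averages take only finitely many values. It is thus enough to control
one $\chi^2$ variable for each value, and sparse eigenvalues never enter. The complete
proof consists of Lemmas \ref{Lemma:blocks} and \ref{Lemma:average} and the choice of
two integers. It takes about a page and invokes none of the results cited above.

Section \ref{sec:REC} states the main result and compares it with the original
statement, from which a necessary condition on $T$ is missing. Section
\ref{sec:lasso} records the consequence for the lasso, and Section
\ref{sec:conclusion} concludes. The proofs are in the appendix.

As for notation, $\norm{\cdot}_p$ is the $\ell_p$-norm, $\be_1,\ldots,\be_N$ is the
standard basis of $\mathbb{R}^N$, and $\bx_J$ collects the entries of $\bx$ with index
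in $J$. Logarithms are natural. Numbered results and equations in cited articles refer
to their arXiv versions.

\section{Restricted eigenvalues for random walks}\label{sec:REC}

Let $\bs_t=\bepsilon_1+\cdots+\bepsilon_t\in\mathbb{R}^N$, and let $\bS$ be the
$(T\times N)$ matrix with rows $\bs_1',\ldots,\bs_T'$. Throughout, $N\geq2$,
$1\leq s\leq N$ and $c_0>0$. For a scaling factor $f_T>0$, the quantity of interest is
\begin{equation*}
\kappa(\bS,f_T,s,c_0):=\min_{\abs{J}\leq s}\
\min_{\substack{\bx\neq0,\\ \norm{\bx_{J^c}}_1\leq c_0\norm{\bx_J}_1}}
\frac{f_T\norm{\bS\bx}_2}{\norm{\bx_J}_2}.
\end{equation*}
The innovations are those of \citet{Wijler2022}.

\begin{assumption}\label{assump}
The vectors $\bepsilon_t$ are independent $\mathcal{N}(0,\bSigma)$, and all
eigenvalues of $\bSigma$ lie in $[c_\sigma,C_\sigma]\subset(0,\infty)$.
\end{assumption}

\begin{theorem}\label{Thm:REC}
Let Assumption \ref{assump} hold. Fix any $C_1>0$ and put
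\begin{equation}\label{eq:constants}
\rho=\frac{(1+c_0)^2C_\sigma}{c_\sigma},\qquad K=12(20\rho+C_1),\qquad
\kappa_0=\frac{1}{16}\sqrt{\frac{c_\sigma}{K}}.
\end{equation}
If $T\geq2Ks\log N$, then
\begin{equation*}
\Prob\big(\kappa(\bS,f_T,s,c_0)\geq\kappa_0\big)\geq1-e^{-C_1s\log N},
\end{equation*}
both for $f_T=\dfrac{s\log^{3/4}N}{T}$ and for $f_T=\dfrac{\sqrt{s\log N}}{T}$.
\end{theorem}

The first choice of $f_T$ implies the conclusion of \citet[Theorem 1]{Wijler2022},
namely
\begin{equation}\label{eq:original}
\Prob\left(\kappa\left(\bS,\frac{s\log^{3/4}N}{T},s,c_0\right)\geq\kappa_0\right)
\geq1-(4T+C_2s)e^{-C_1s\log N}
\end{equation}
for a constant $C_2$. As required there, $\kappa_0$ does not depend on $(s,N,T)$, falls
polynomially in $c_0$, $C_\sigma$ and $C_1$, and rises polynomially in $c_\sigma$. The
factor $4T+C_2s$ and the original hypothesis $\lceil c_0^2C_\sigma s/c_\sigma\rceil<N$
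turn out to be unnecessary. The second choice of $f_T$ is the scaling of
\citet[Lemma 2]{MeiShi2024}, whose result is stated with probability tending to one.

\begin{remark}[The condition on $T$]
The original theorem is printed without a lower bound on $T$, but it cannot hold
without one. If $s>T$, any $s$ columns of $\bS$ are linearly dependent and
$\kappa=0$, whereas the right-hand side of \eqref{eq:original} tends to one as
$N\to\infty$. The original proof does use such a bound. Its display (25) requires a
parameter $\phi_s$ to be less than one, and its display (27) sets $\phi_s^{1/2}$ equal
to a constant times $s^2\log^{3/2}N/T$. That proof therefore applies when
$T\geq as^2\log^{3/2}N$ for a constant $a>0$.

Theorem \ref{Thm:REC} gives \eqref{eq:original} on this entire range, whatever the
value of $a$. Indeed, if $as^2\log^{3/2}N\leq T<2Ks\log N$, then $s\log N<(2K/a)^2$, and
\eqref{eq:original} is trivially true with $C_2=\exp(4C_1K^2/a^2)$.

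Moreover, the order $s\log N$ cannot be lowered in general. Let $T<N$ and $1\leq r<N/2$.
\citet[Lemmas 2.2 and 2.4]{Foucart2010} show that if every non-zero null vector of a
$(T\times N)$ matrix satisfies $\norm{\bx_J}_1<\norm{\bx_{J^c}}_1$ for all
$\abs{J}\leq2r$, then $T\geq r\log(N/(4r))/\log9$. When $c_0\geq1$ and $2\leq s<N$, this
applies with $r=\lfloor s/2\rfloor$ as soon as $\kappa>0$. The resulting bound is of
order $s\log N$ if $s\leq N^\gamma$ for a fixed $\gamma<1$.
\end{remark}

\begin{remark}[Demeaned and non-Gaussian data]\label{rem:extensions}
The block contrasts in the proof do not change when one and the same vector, random or
not, is subtracted from every $\bs_t$. Hence, Theorem \ref{Thm:REC} also covers
demeaned data and arbitrary initial values.

Nor is rotational invariance essential. Suppose that the $\bepsilon_t$ are independent
and centred, have covariance $\bSigma$, and satisfy
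$\E e^{\bx'\bepsilon_t}\leq e^{L^2\bx'\bSigma\bx/2}$ for all $\bx$. The rows of $\bG$ in
Lemma \ref{Lemma:blocks} inherit these properties. Bernstein's inequality
\citep[Lemma 2.7.6 and Corollary 2.8.3]{Vershynin2018} then bounds the probability
that $\norm{\bG\bv}_2^2/\bv'\bSigma\bv\notin[n/2,2n]$ by $2e^{-cn}$ for each $\bv\neq0$,
where $c>0$ depends only on $L$. Using this in place of \eqref{eq:chi}, we obtain
Theorem \ref{Thm:REC} with the factor $12$ in $K$ replaced by $\max(12,1/c)$.
\end{remark}

\section{Lasso estimation of a cointegrating regression}\label{sec:lasso}

To illustrate the result, we return to the regression studied by \citet{Wijler2022},
\begin{equation*}
y_t=\bbeta'\bx_t+\epsilon_{y,t},\qquad \bx_t=\bx_{t-1}+\bepsilon_{x,t},\qquad \bx_0=0,
\end{equation*}
in which $\bbeta\in\mathbb{R}^N$ has at most $s$ non-zero entries. Let $\by$, $\bX$ and
$\bepsilon_y$ have rows $y_t$, $\bx_t'$ and $\epsilon_{y,t}$. For $\lambda_T>0$, let
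$\hat{\bbeta}$ be any minimizer of $\norm{\by-\bX\bm b}_2^2+\lambda_T\norm{\bm b}_1$.

\begin{theorem}\label{Thm:lasso}
Let $(\epsilon_{y,t},\bepsilon_{x,t}')'$ satisfy Assumption \ref{assump}, and take $K$ and
$\kappa_0$ from \eqref{eq:constants} with $c_0=3$. If $T\geq2Ks\log N$, then
\begin{equation*}
\norm{\bX(\hat{\bbeta}-\bbeta)}_2^2+\lambda_T\norm{\hat{\bbeta}-\bbeta}_1
\leq\frac{4\lambda_T^2s^2\log N}{\kappa_0^2T^2}
\end{equation*}
with probability at least $1-e^{-C_1s\log N}-\sqrt2Ne^{-\lambda_T/(32C_\sigma T)}$.
\end{theorem}

The choice $\lambda_T=64C_\sigma T\log N$ gives
$\norm{\hat{\bbeta}-\bbeta}_1=O_p(s^2\log^2N/T)$ as $N,T\to\infty$. This agrees with the
rate that \citet{MeiShi2024} report for predictive regressions with independent
Gaussian innovations.

\section{Conclusion}\label{sec:conclusion}

The restricted eigenvalue condition for Gaussian random walks follows from the
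Cauchy--Schwarz inequality on blocks of time, a union bound over $\chi^2$ variables, and
the formula for the variance of an average. The argument yields the theorem of
\citet{Wijler2022} and the scaling of \citet{MeiShi2024} at the same time, and it
extends to sub-Gaussian innovations. Serially dependent innovations, which Mei and Shi
handle by Gaussian coupling, are not treated here.

\appendix
\section{Proofs}

\subsection{Lemmas}

\begin{lemma}\label{Lemma:blocks}
Let Assumption \ref{assump} hold and let $n$ be an integer with $1\leq n\leq T/2$. There
is an $(n\times N)$ matrix $\bG$ with independent $\mathcal{N}(0,\bSigma)$ rows such that
\begin{equation*}
\norm{\bS\bx}_2\geq\frac{T}{7n}\norm{\bG\bx}_2\qquad\text{for all }\bx\in\mathbb{R}^N.
\end{equation*}
\end{lemma}

\begin{proof}
Let $b=\lfloor T/(2n)\rfloor\geq T/(4n)$ and cut the first $2bn$ periods into $n$ blocks
of length $2b$. For the $j$-th block $\{\tau+1,\ldots,\tau+2b\}$, where $\tau=2b(j-1)$, put
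\begin{equation*}
\bz_j=\sum_{t=1}^b(\bs_{\tau+b+t}-\bs_{\tau+t})
=\sum_{i=1}^{2b-1}\min(i,2b-i)\,\bepsilon_{\tau+1+i}.
\end{equation*}
Each $\bz_j$ involves only the innovations of its own block. The $\bz_j$ are therefore
independent $\mathcal{N}(0,w\bSigma)$, where $w=\sum_i\min(i,2b-i)^2=(2b^3+b)/3$. Let $\bG$
have rows $\bz_j'/\sqrt w$. By the Cauchy--Schwarz inequality,
$(\bz_j'\bx)^2\leq2b\sum_{t=1}^{2b}(\bs_{\tau+t}'\bx)^2$. Summing over the blocks gives
\begin{equation*}
\norm{\bS\bx}_2^2\geq\frac{w}{2b}\norm{\bG\bx}_2^2\geq\frac{b^2}{3}\norm{\bG\bx}_2^2
\geq\frac{T^2}{48n^2}\norm{\bG\bx}_2^2,
\end{equation*}
and $48<7^2$.
\end{proof}

The next inequality is of the type introduced by \citet{Raskutti2010}.

\begin{lemma}\label{Lemma:average}
Let $\bG$ have $n$ independent $\mathcal{N}(0,\bSigma)$ rows, with $\bSigma$ as in
Assumption \ref{assump}, and let $k\geq1$ be an integer. With probability at least
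$1-2(2N)^ke^{-n/12}$,
\begin{equation*}
\frac1n\norm{\bG\bx}_2^2\geq\frac{c_\sigma}{2}\norm{\bx}_2^2
-\frac{2C_\sigma}{k}\norm{\bx}_1^2\qquad\text{for all }\bx\in\mathbb{R}^N.
\end{equation*}
\end{lemma}

\begin{proof}
For fixed $\bv\neq0$, the variable $Y=\norm{\bG\bv}_2^2/\bv'\bSigma\bv$ is $\chi^2_n$.
Markov's inequality, with $\E e^{-Y/2}=2^{-n/2}$ and $\E e^{Y/4}=2^{n/2}$, gives
\begin{equation}\label{eq:chi}
\Prob\big(Y\notin[n/2,2n]\big)\leq2^{-n/2}e^{n/4}+2^{n/2}e^{-n/2}\leq2e^{-n/12}.
\end{equation}
Let $\mathcal{V}$ be the set of all averages $(\bu_1+\cdots+\bu_k)/k$ with
$\bu_i\in\{\pm\be_1,\ldots,\pm\be_N\}$. It has at most $(2N)^k$ elements and contains every
$\pm\be_j$. By the union bound, with the stated probability,
\begin{equation}\label{eq:finite}
\frac{nc_\sigma}{2}\norm{\bv}_2^2\leq\norm{\bG\bv}_2^2\leq2nC_\sigma\norm{\bv}_2^2
\qquad\text{for all }\bv\in\mathcal{V}.
\end{equation}

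Now fix a matrix $\bG$ that satisfies \eqref{eq:finite}. By homogeneity, we may assume
that $\norm{\bx}_1=1$. Draw $\bu_1,\ldots,\bu_k$ independently, each equal to
$\operatorname{sign}(x_j)\be_j$ with probability $\abs{x_j}$, and write $\E^*$ for the
expectation over these draws. Their average $\bv$ lies in $\mathcal{V}$ and has mean
$\bx$. Jensen's inequality, the lower bound in \eqref{eq:finite} and the formula for the
variance of an average give, in this order,
\begin{equation*}
\frac{nc_\sigma}{2}\norm{\bx}_2^2\leq\frac{nc_\sigma}{2}\E^*\norm{\bv}_2^2
\leq\E^*\norm{\bG\bv}_2^2
=\norm{\bG\bx}_2^2+\frac{\E^*\norm{\bG\bu_1}_2^2-\norm{\bG\bx}_2^2}{k}.
\end{equation*}
By the upper bound in \eqref{eq:finite}, the last fraction is at most $2nC_\sigma/k$.
\end{proof}

\subsection{Proofs of main results}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:REC}}]
Apply Lemmas \ref{Lemma:blocks} and \ref{Lemma:average} with
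\begin{equation*}
n=\lfloor Ks\log N\rfloor\in[1,T/2]\qquad\text{and}\qquad k=\lceil8\rho s\rceil.
\end{equation*}
Since $\rho s\geq1$ and $N\geq2$, we have $2(2N)^k\leq N^{2k+1}\leq N^{19\rho s}$ and
$n/12\geq(19\rho+C_1)s\log N$. The event in Lemma \ref{Lemma:average} thus has probability
at least $1-e^{-C_1s\log N}$.

If $\abs{J}\leq s$ and $\norm{\bx_{J^c}}_1\leq c_0\norm{\bx_J}_1$, then
$\norm{\bx}_1^2\leq(1+c_0)^2s\norm{\bx}_2^2$, so that
$\frac{2C_\sigma}{k}\norm{\bx}_1^2\leq\frac{c_\sigma}{4}\norm{\bx}_2^2$. On the above event,
every such $\bx$ therefore satisfies
\begin{equation*}
\norm{\bS\bx}_2\geq\frac{T}{7n}\cdot\frac{\sqrt{nc_\sigma}}{2}\norm{\bx}_2
\geq\frac87\,\kappa_0\,\frac{T}{\sqrt{s\log N}}\,\norm{\bx_J}_2.
\end{equation*}
Both choices of $f_T$ are at least $\frac78\sqrt{s\log N}/T$, because
$\log^{1/4}2>\frac78$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Thm:lasso}}]
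We first bound $\norm{\bX'\bepsilon_y}_\infty$. Fix a column $i$ and write
$x_{i,t}=\sigma_iW_t$ and $\epsilon_{y,t}=\sigma_y(r\eta_t+\sqrt{1-r^2}\,\zeta_t)$. Here
$W_t=\eta_1+\cdots+\eta_t$, all $\eta_t$ and $\zeta_t$ are independent standard normal,
$\abs{r}\leq1$ and $0<\sigma_i\sigma_y\leq C_\sigma$. We have
\begin{equation*}
\sum_tW_t\eta_t=\frac12\Big(W_T^2+\sum_t\eta_t^2\Big),\qquad
\sum_tW_t\zeta_t=Z\Big(\sum_tW_t^2\Big)^{1/2},
\end{equation*}
where $Z$ is standard normal, as is seen by conditioning on the $\eta_t$. The second sum
is at most $\frac12(TZ^2+\sum_tW_t^2/T)$ in absolute value. Hence,
$\abs{\sum_tx_{i,t}\epsilon_{y,t}}\leq2C_\sigma TM$ with
\begin{equation*}
M=\frac14\left(\frac{W_T^2}{T}+\frac1T\sum_t\eta_t^2+Z^2
+\frac1T\sum_t\frac{W_t^2}{t}\right).
\end{equation*}
As $M$ is a convex combination of $\chi^2_1$ variables, convexity gives
$\E e^{M/4}\leq\sqrt2$. By Markov's inequality and a union bound over $i$,
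\begin{equation*}
\Prob\big(\norm{\bX'\bepsilon_y}_\infty>\lambda_T/4\big)
\leq\sqrt2Ne^{-\lambda_T/(32C_\sigma T)}.
\end{equation*}

The rest is the usual lasso argument \citep[Theorem 6.1]{Buhlmann2011}. Let
$f_T=\sqrt{s\log N}/T$ and suppose that $\norm{\bX'\bepsilon_y}_\infty\leq\lambda_T/4$ and
$\kappa(\bX,f_T,s,3)\geq\kappa_0$. By the last display and Theorem \ref{Thm:REC}, this
event has at least the stated probability. Let $\bdelta=\hat{\bbeta}-\bbeta$ and let $J$ be
the support of $\bbeta$. Comparing the objective at $\hat{\bbeta}$ and at $\bbeta$ gives
\begin{equation*}
\norm{\bX\bdelta}_2^2\leq\frac{\lambda_T}{2}\norm{\bdelta}_1
+\lambda_T\big(\norm{\bdelta_J}_1-\norm{\bdelta_{J^c}}_1\big).
\end{equation*}
It follows that $\norm{\bdelta_{J^c}}_1\leq3\norm{\bdelta_J}_1$ and
\begin{equation*}
2\norm{\bX\bdelta}_2^2+\lambda_T\norm{\bdelta}_1\leq4\lambda_T\norm{\bdelta_J}_1
\leq\frac{4\lambda_T\sqrt sf_T}{\kappa_0}\norm{\bX\bdelta}_2
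\leq\norm{\bX\bdelta}_2^2+\frac{4\lambda_T^2sf_T^2}{\kappa_0^2}.
\end{equation*}
Subtracting $\norm{\bX\bdelta}_2^2$ proves the claim.
\end{proof}

\end{document}
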